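# TRADING WEIGHT MOMENTS FOR ANCESTORS: $L^p$ CONVERGENCE OF PARTICLE FILTERS WITH MOVING WEIGHT SINGULARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified particle filter of Hu, Schön and Ljung draws each particle from a mixture over ancestors, specified by a doubly stochastic matrix. The weight moment conditions proposed for its $L^4$ convergence do not involve this matrix. We ask whether a sparse matrix can take their place when each particle is weighted against its own mixture and the number of redraws is bounded. Suppose that the model has an integrable envelope and that the weight singularities move with the ancestor, in the sense of a tail bound of order $\kappa>0$. With $k$ ancestors per particle, the $p$th moment of the error at a fixed time is then $O(N^{-p/2}+N^{-\theta})$, where $p>2$ and $\theta=\min\{k\kappa,\kappa+k-1\}$. The test function need only be $p$-integrable against the envelope. Under two-sided bounds on the model, this order is exact from the second time step on. For bounded models on a box in $\mathbb R^n$, with an analytic importance density that has no null common to all ancestors, $n+1$ adaptively chosen ancestors give the Monte Carlo rate in every $L^p$, while $n$ may not. Both schemes have linear cost, and the ordinary weights may have infinite variance.

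***Index Terms***— Particle filter convergence, singular importance weights, mixture weights, unbounded test functions

## 1. INTRODUCTION

Tracking, navigation and many other signal processing tasks require a hidden state to be estimated from noisy measurements. A standard description is the state space model

$$x_t\sim f(x_t\mid x_{t-1}),\qquad y_t\sim g(y_t\mid x_t),\tag{1}$$

where the state lies in a Borel set $X\subset\mathbb R^n$, and $f$ and $g$ are the transition and measurement densities. We regard the measurements as fixed. We write $\pi_t$ for the law of $x_t$ given $y_{1:t}$, and $Z_t=p(y_t\mid y_{1:t-1})\in(0,\infty)$.

For a measure $\nu$ and a function $\phi$, put $(\nu,\phi)=\int\phi\,d\nu$. Define

$$K_t(x',x)=\frac{g(y_t\mid x)f(x\mid x')}{Z_t},\qquad K_t\phi(x')=\int K_t(x',x)\phi(x)\,dx.\tag{2}$$

The prediction and update steps of the Bayesian filter then combine into

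$$(\pi_t,\phi)=(\pi_{t-1},K_t\phi).\tag{3}$$

This paper concerns particle approximations of (3) with singular importance weights. We ask how many ancestors each particle must use for the approximation to converge at the Monte Carlo rate.

## 2. PARTICLE FILTERING

A particle filter moves each of its $N$ particles with an importance density $q_t(x\mid x')$, which may depend on $y_t$. It then assigns the particle a weight proportional to $K_t(x',x)/q_t(x\mid x')$, which we call the *ordinary weight*. The resulting approximation $\pi_t^N$ has the *Monte Carlo rate in $L^p$* if

$$\mathrm E\,|(\pi_t^N,\phi)-(\pi_t,\phi)|^p=O(N^{-p/2}).\tag{4}$$

For unbounded $\phi$, Hu, Schön and Ljung [1] studied (4) with $p=4$ for a modified bootstrap filter. Mbalawata and Särkkä considered general importance densities with bounded weights [2], and then with a seventh conditional weight moment [3]. For bounded $\phi$, they showed that a bounded fourth conditional moment suffices [4]. Recent bounds for a single importance sampling step are given in [5]. None of these results gives (4) when the weights have infinite variance, which a null of $q_t$ can easily cause.

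Weighting a sample against a mixture of importance densities goes back to multiple importance sampling [6]. Mixing over all ancestors gives the marginal particle filter [7], whose direct implementation costs $O(N^2)$. Its $L^p$ bounds in [8] assume ordinary weights bounded above and below. The closest construction to ours is the partial mixture of Elvira et al. [9], who prove that mixing within small groups cannot increase the variance. Defensive sampling [10] bounds the weights by adding a new component to the importance density, whereas here no component is added. To our knowledge, the number of ancestors needed for (4) has not been determined before.

## 3. MODIFIED PARTICLE FILTER

The algorithm in [1–3] contains a doubly stochastic matrix $\alpha=(\alpha^i_j)$, whose $i$th row selects the ancestors of particle $i$. Given the ancestors $x_{t-1}^j$, define

$$Q^i(x)=\sum_j\alpha^i_j\,q_t(x\mid x^j_{t-1}),\qquad P^i(x)=\sum_j\alpha^i_j\,K_t(x^j_{t-1},x),\qquad W^i=\frac{P^i}{Q^i},\tag{5}$$

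with $0/0=0$ and $c/0=\infty$ for $c>0$.

**Algorithm 1** (Modified particle filter with mixture weights)

1. Draw $x_0^1,\dots,x_0^N$ independently from $\tilde\pi_0^N=\pi_0$. Let $\pi_0^N$ be their empirical measure, and set $t=1$.
2. Choose $\alpha$. A *trial* consists of independent draws $\tilde x^i\sim Q^i$ with weights $w^i=W^i(\tilde x^i)$, for $i=1,\dots,N$.
3. Accept the first trial with $N^{-1}\sum_iw^i\ge\gamma_t$. If $J$ trials fail, stop, and set the present and all later particle measures to zero.
4. From the accepted trial, form $\tilde\pi^N_t=\sum_iw^i\delta_{\tilde x^i}/\sum_iw^i$.
5. Draw $x^1_t,\dots,x_t^N$ independently from $\tilde\pi_t^N$, and let $\pi_t^N$ be their empirical measure.
6. Increase $t$ and return to step 2.

Two points differ from the description in [3]. First, a draw from a mixture receives the mixture weight (5), which is the ordinary weight when $\alpha$ is the identity. Second, the number of trials is limited by a fixed $J\ge1$, since for an unlucky set of ancestors the test may be impossible to pass. The factor $Z_t$ only fixes the scale of the weights and of $\gamma_t$, and is not needed to run the algorithm.

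The average of the $Q^i$ does not depend on $\alpha$. With $k$ nonzero entries in each row, a trial takes $O(kN)$ density evaluations.

## 4. CONVERGENCE RESULTS

We fix a finite time horizon and impose the assumptions at all times up to it. Positive constants $c,C$ may depend on the horizon, but not on $N$. The volume of a set $S$ is $|S|$.

**Assumption 4.1.** *We have $0<\gamma_t<1$. For every $x'$, the density $q_t(x\mid x')$ is positive for almost every $x$ with $K_t(x',x)>0$.*

**Assumption 4.2.** *There are integrable functions $h_t$ such that $\pi_0$ has a density bounded by $h_0$, and $K_t(x',x)\le h_t(x)$ for $t\ge1$.*

**Assumption 4.3.** *There is $\kappa>0$ such that, for all $x\in X$ and $s>0$,*

$$\int h_{t-1}(x')\,\mathbf 1\{h_t(x)>s\,q_t(x\mid x')\}\,dx'\le Cs^{-\kappa}.\tag{6}$$

Condition (6) holds if $h_t/q_t$ has a uniformly bounded moment of order $\kappa$, taken over the *ancestor* with the new state held fixed. The order may be arbitrarily small. The condition permits strong singularities that move with the ancestor and excludes singularities shared by all ancestors. It is thus of a different kind from the moment conditions in [3, 4].

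Test functions are measured by $\|\phi\|_{t,p}^p=\int|\phi|^ph_t\,dx$. If $f$ and $g$ are bounded and $|X|<\infty$, we may take $h_t$ proportional to $g(y_t\mid\cdot)$. The class $\sup|\phi|^4g<\infty$ used in [1–3] then has finite $\|\phi\|_{t,4}$.

**Theorem 4.4.** *Suppose that Assumptions 4.1–4.3 hold. Let the matrices $\alpha$ be deterministic, with at least $k$ entries of size at least $\alpha_*$ in each row, where $k\ge1$ and $\alpha_*>0$ do not depend on $N$. Put $\theta=\min\{k\kappa,\ \kappa+k-1\}$. Then, for every $p>2$,*

$$\mathrm E\,|(\pi_t^N,\phi)-(\pi_t,\phi)|^p\le C\,\|\phi\|_{t,p}^p\,\big(N^{-p/2}+N^{-\theta}\big),\tag{7}$$

*where $C$ does not depend on $\phi$.*

*Proof.* We use Rosenthal's inequalities [11] for independent random variables:

$$\begin{aligned}
\mathrm E\Big|\sum\xi_i\Big|^p&\le C_p\Big[\Big(\sum \mathrm E\xi_i^2\Big)^{p/2}+\sum \mathrm E|\xi_i|^p\Big]&&(\mathrm E\xi_i=0,\ p\ge2),\\
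\mathrm E\Big(\sum\xi_i\Big)^l&\le C_l\Big[\Big(\sum \mathrm E\xi_i\Big)^{l}+\sum \mathrm E\xi_i^l\Big]&&(\xi_i\ge0,\ l\ge1).
\end{aligned}\tag{8}$$

The first gives (7) at $t=0$.

Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $\alpha$ at time $t$. Let $A_t$ be the event that the run has not stopped at or before time $t$. All particle quantities at time $t$ are set to zero outside $A_{t-1}$. We generate all $J$ trials, even if they are not used.

For each trial and nonnegative functions $F,\psi$,

$$\mathrm E[w^iF(w^i)\psi(\tilde x^i)\mid\mathcal F_{t-1}]=\int P^iF(W^i)\psi\,dx\le\int h_tF(W^i)\psi\,dx.\tag{9}$$

The acceptance test and (9) give

$$(\tilde\pi_t^N,\psi)\le\sum_{\text{trials}}\sum_i\min\Big\{\frac{w^i}{\gamma_tN},1\Big\}\psi(\tilde x^i),\qquad \mathrm E(\tilde\pi^N_t,\psi)\le C\int h_t\psi\,dx.\tag{10}$$

The main object of the proof is the fraction of rows that have a large weight at a given point,

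$$r_t(x,s)=\frac1N\sum_i\mathbf 1\{W^i(x)>s\}.$$

We will show that, for some $\delta>0$,

$$\mathrm E\,r_t(x,s)\le Cs^{-\theta},\qquad \mathrm E\,r_t(x,s)^2\le Cs^{-\theta-\delta}\qquad(x\in X,\ 1\le s\le N).\tag{11}$$

Integrating the first bound against $bN^{-b}s^{b-1}ds$ over $(0,N)$ gives

$$M_t(b):=\sup_x\frac1N\sum_i\mathrm E\min\{W^i(x)/N,1\}^b\le CN^{-\min\{b,\theta\}}\qquad(b\ne\theta).\tag{12}$$

We set $M_t(0)=1$. The function $M_t$ is nonincreasing.

**Lemma 4.5.** *Suppose that Assumptions 4.1 and 4.2 hold. Let $\theta>0$ be arbitrary, and allow $\alpha$ to depend on the past. If (7) holds at time $t-1$ and (11) holds at time $t$, then (7) holds at time $t$.*

*Proof.* Write $\rho=N^{-p/2}+N^{-\theta}$. Taking $\phi=1$ at time $t-1$ gives $\mathrm P(A_{t-1}^c)\le C\rho$. For the first trial, define

$$T(\psi)=\frac1N\sum_iw^i\mathbf 1\{w^i\le N\}\psi(\tilde x^i).$$

We first prove that

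$$\mathrm E|T(\psi)-(\pi_t,\psi)|^p\le C\rho\,\|\psi\|_{t,p}^p.\tag{13}$$

Normalize $\|\psi\|_{t,p}=1$, so that $\int h_t|\psi|$ and $\int h_t\psi^2$ are at most $C$. The columns of $\alpha$ sum to one, so $T(\psi)-(\pi_t,\psi)=\Pi_1+\Pi_2+\Pi_3$, where

$$\begin{aligned}
\Pi_1&=T(\psi)-\mathrm E[T(\psi)\mid\mathcal F_{t-1}],\\
\Pi_2&=-\frac1N\sum_i\int P^i\,\mathbf 1\{W^i>N\}\,\psi\,dx,\\
\Pi_3&=(\pi^N_{t-1},K_t\psi)-(\pi_{t-1},K_t\psi).
\end{aligned}$$

Since $|K_t\psi|\le C$, the hypothesis gives $\mathrm E|\Pi_3|^p\le C\rho$. Next,

$$|\Pi_2|\le\int h_t(x)|\psi(x)|\,r_t(x,N)\,dx\le C,$$

and hence $\mathrm E|\Pi_2|^p\le C\,\mathrm E|\Pi_2|\le CN^{-\theta}$.

For $\Pi_1$, applying (8) conditionally and then (9) gives

$$\mathrm E|\Pi_1|^p\le C\,\mathrm EV^{p/2}+CM_t(p-1),\qquad V=\int h_t(x)\psi(x)^2\,\frac1N\int_0^Nr_t(x,s)\,ds\,dx.$$

Choosing $b\in(p/2,p-1)$ with $b\ne\theta$ in (12) shows that $M_t(p-1)\le C\rho$.

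Put $m=p/2>1$. If $m\le2$, Hölder's inequality gives $\mathrm Er_t^m\le(\mathrm Er_t)^{2-m}(\mathrm Er_t^2)^{m-1}$. If $m\ge2$, then $r_t^m\le r_t^2$. In both cases (11) yields $\mathrm Er_t(x,s)^m\le Cs^{-\theta'}$ for some $\theta'>\theta$, and we may take $\theta'\ne m$. By Minkowski's integral inequality,

$$(\mathrm EV^m)^{1/m}\le\frac CN\Big(1+\int_1^Ns^{-\theta'/m}ds\Big)\le C\big(N^{-1}+N^{-\theta'/m}\big).$$

This proves (13).

Now let $\|\phi\|_{t,p}=1$ and $\bar\phi=\phi-(\pi_t,\phi)$. The density of $\pi_t$ is at most $h_t$, so $|(\pi_t,\phi)|$ and $\|\bar\phi\|_{t,p}$ are at most $C$. If the first trial is accepted, then

$$|(\tilde\pi^N_t,\bar\phi)|\le\frac{|T(\bar\phi)|}{\gamma_t}+\max_{i:\,w^i>N}|\bar\phi(\tilde x^i)|,$$

where an empty maximum is zero. The first term is controlled by (13). By (9) and (11), the $p$th moment of the second is at most

$$\sum_i\mathrm E\Big[\frac{w^i}{N}\mathbf 1\{w^i>N\}|\bar\phi(\tilde x^i)|^p\Big]\le CN^{-\theta}.\tag{14}$$

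Let $R$ be the event that the first trial is rejected. It implies $T(1)<\gamma_t<1$, so (13) and Markov's inequality give $\mathrm P(R)\le C\rho$. In particular, $\mathrm P(A_t^c)\le C\rho$. The later trials are independent of $R$ given $\mathcal F_{t-1}$. Applying (9) and (10) to those trials, we obtain

$$\mathrm E\big[\mathbf 1_R|(\tilde\pi_t^N,\bar\phi)|^p\big]\le \mathrm E\big[\mathbf 1_R(\tilde\pi_t^N,|\bar\phi|^p)\big]\le C\,\mathrm P(R).$$

Since $(\tilde\pi^N_t,\phi)-(\pi_t,\phi)=(\tilde\pi_t^N,\bar\phi)-(\pi_t,\phi)\mathbf 1_{A_t^c}$, we have proved (7) for $\tilde\pi_t^N$. Finally, by (8) and (10), the $p$th moment of the resampling error is at most $CN^{-p/2}\,\mathrm E(\tilde\pi_t^N,|\phi|^p)\le CN^{-p/2}$. ∎

**Lemma 4.6.** *Under the hypotheses of Theorem 4.4, the bounds (11) hold at every time, with $\delta=\min\{\kappa,1\}/2$.*

*Proof.* We use induction on $t$. Fix $x$ and $s\in[1,N]$, and put

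$$S=\{x':h_t(x)>\alpha_*s\,q_t(x\mid x')\}.$$

By (6), $\int_Sh_{t-1}\le Cs^{-\kappa}$.

Mark $k$ entries of size at least $\alpha_*$ in each row. If $W^i(x)>s$, then all $k$ marked ancestors of row $i$ lie in $S$. Each column has at most $1/\alpha_*$ marks, so a row shares marked ancestors with at most $k/\alpha_*$ rows. Given $\tilde\pi_{t-1}^N$, the ancestors are independent. With $Y=\tilde\pi_{t-1}^N(S)$, it follows that

$$\mathrm Er_t(x,s)\le \mathrm EY^k,\qquad \mathrm Er_t(x,s)^2\le \mathrm EY^{2k}+\frac{C}{N}\,\mathrm EY^k.\tag{15}$$

For $t=1$ we have $Y\le Cs^{-\kappa}$, and (11) follows.

For $t\ge2$, bound $Y$ by (10) at time $t-1$. Apply the second inequality of (8) to each trial, conditionally on $\mathcal F_{t-2}$, and use (9). This gives, for $l\ge1$,

$$\mathrm EY^l\le C\big(s^{-l\kappa}+s^{-\kappa}M_{t-1}(l-1)\big).\tag{16}$$

The exponent $\theta-\kappa$ lies in $[0,k-1]$, and $\theta-\kappa+\delta$ lies in $[0,2k-1]$. Both are smaller than $\theta$. Hence (12) at time $t-1$, together with $s\le N$, gives

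$$M_{t-1}(k-1)\le Cs^{-(\theta-\kappa)},\qquad M_{t-1}(2k-1)\le Cs^{-(\theta-\kappa+\delta)}.$$

Also $k\kappa\ge\theta$ and $2k\kappa\ge\theta+\delta$. Thus $\mathrm EY^k\le Cs^{-\theta}$ and $\mathrm EY^{2k}\le Cs^{-\theta-\delta}$. Substituting in (15), with $N^{-1}\le s^{-\delta}$, proves (11). ∎

The two lemmas prove Theorem 4.4 by induction on $t$. ∎

**Remark 4.7.** The proof shows that the probability of any rejection is $O(N^{-p/2}+N^{-\theta})$. For bounded $\phi$, the same rate therefore holds for the filter without step 3.

The two terms in (16) correspond to two ways in which mixing can fail. Either $k$ distinct ancestors all have a null near the same point, or resampling has made them copies of one particle. The next theorem shows that both terms are needed.

**Assumption 4.8.** *The set $X$ has finite volume, $\pi_0$ has a bounded density, and $0<c_K\le K_t\le C_K<\infty$ on $X\times X$.*

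**Theorem 4.9.** *Suppose that Assumptions 4.1 and 4.8 hold, that each $q_t$ is bounded, and that*

$$c\,\varepsilon^\kappa\le|\{x'\in X:q_t(x\mid x')\le\varepsilon\}|\le C\varepsilon^\kappa\qquad(x\in X,\ 0<\varepsilon\le1).\tag{17}$$

*Let the matrices $\alpha$ be deterministic, with at most $k$ nonzero entries in each row. Let $t\ge2$ and $p>2$, and let $\phi$ be bounded and not almost everywhere constant. With $\theta$ as in Theorem 4.4, for all large $N$,*

$$\mathrm E\,|(\pi_t^N,\phi)-(\pi_t,\phi)|^p\ge c\,\big(N^{-p/2}+N^{-\theta}\big).\tag{18}$$

*Consequently, the least $k$ for which deterministic matrices can achieve (4) is*

$$\max\big\{\lceil p/(2\kappa)\rceil,\ \lceil p/2+1-\kappa\rceil\big\},$$

*which equals $\lceil2/\kappa\rceil$ for $p=4$.*

*Proof.* We begin by bounding from below the probability that one particle takes almost all of the weight.

**Lemma 4.10.** *Suppose that Assumptions 4.1 and 4.8 hold, and allow $\alpha$ to depend on the past. Let $\phi$ be bounded, with $|\phi-(\pi_t,\phi)|\ge d>0$ on a set $D$. There are $b,c>0$ such that, on $A_{t-1}$,*

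$$\mathrm E\big[|(\pi_t^N,\phi)-(\pi_t,\phi)|^p\mid\mathcal F_{t-1}\big]\ge c\sum_i\int_DQ^i\,\mathbf 1\{Q^i\le b/N\}\,dx.\tag{19}$$

*Proof.* Each weight has conditional mean at most $H=C_K|X|\ge1$. In the first trial, consider the event

$$\tilde x^i\in D,\qquad Q^i(\tilde x^i)\le b/N,\qquad\sum_{j\ne i}w^j\le2HN.$$

By conditional independence and Markov's inequality, its probability is at least half of the $i$th integral in (19).

On this event $w^i\ge c_KN/b$. For small $b$, the events for different $i$ are therefore disjoint, and each of them forces acceptance. Moreover, the normalized weight of particle $i$ is then so close to one that $|(\tilde\pi_t^N,\phi)-(\pi_t,\phi)|\ge d/2$. Summing over $i$ proves (19) for $\tilde\pi_t^N$. Jensen's inequality for the resampling step transfers it to $\pi_t^N$. ∎

Assumptions 4.2 and 4.3 hold with constant $h_t$, and every row has an entry of size at least $1/k$. Thus Theorem 4.4 and its proof apply with one marked ancestor per row. In particular, the variance of $\phi$ under $\tilde\pi_t^N$ tends in probability to its positive variance under $\pi_t$. Resampling alone then contributes at least $c/N$ to the mean square error, which gives the first term of (18).

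For the second term, choose $D$ in Lemma 4.10 with $|D|>0$, and put

$$S_x=\{x':\lambda b/N<q_t(x\mid x')\le b/N\}.$$

For a small fixed $\lambda>0$, (17) gives $|S_x|\ge cN^{-\kappa}$. If all ancestors of row $i$ lie in $S_x$, then $\lambda b/N<Q^i(x)\le b/N$. Hence (19) gives

$$\mathrm E\,|(\pi_t^N,\phi)-(\pi_t,\phi)|^p\ge c\int_D\mathrm E\big[\tilde\pi^N_{t-1}(S_x)^k\big]\,dx.\tag{20}$$

From now on, $Q^i,w^i,\tilde x^i$ refer to the first trial at time $t-1\ge1$. By (13), and by (14) with $\bar\phi$ replaced by $1$, we have $N^{-1}\sum_jw^j\to1$ in probability. Since $\mathrm Ew^i\le H$, the events

$$E_i=A_{t-2}\cap\Big\{\gamma_{t-1}N\le\sum_{j\ne i}w^j\le2N\Big\}$$

have probability at least $3/4$ for all large $N$, uniformly in $i$.

Fix $x'\in X$. On $A_{t-2}$, the inequality $Q^i(x')<\varepsilon_0$ requires $q_{t-1}(x'\mid x^j_{t-2})<\varepsilon_0$ for one of the at most $k$ ancestors of row $i$. By (10) and (17), this has probability at most $C\varepsilon_0^\kappa$. When $t=2$, use the bounded density of $\pi_0$ in place of (10). Fix $\varepsilon_0>0$ so that this probability is at most $1/4$.

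Given $\mathcal F_{t-2}$, the particle $\tilde x^i$ is independent of $E_i$. For every Borel set $S\subset X$ we therefore have

$$\mathrm P\big(E_i,\ \tilde x^i\in S,\ Q^i(\tilde x^i)\ge\varepsilon_0\big)\ge\varepsilon_0\int_S\mathrm P\big(E_i,\ Q^i(x')\ge\varepsilon_0\big)dx'\ge\frac{\varepsilon_0|S|}2.$$

On the event on the left, the trial is accepted and $c_K/\sup q_{t-1}\le w^i\le C_K/\varepsilon_0$. Particle $i$ thus has normalized weight at least $c/N$.

Let $L$ be the number of indices $i$ for which this event occurs. Then $\tilde\pi_{t-1}^N(S)\ge cL/N$ and $\mathrm EL\ge cN|S|$. As $L$ is a nonnegative integer, $\mathrm EL^k\ge\max\{(\mathrm EL)^k,\mathrm EL\}$. Hence

$$\mathrm E\big[\tilde\pi^N_{t-1}(S)^k\big]\ge c\max\{|S|^k,\ N^{1-k}|S|\}.$$

Taking $S=S_x$ in (20) proves (18).

Finally, $\theta\ge p/2$ is necessary for (4) by (18). It is sufficient by Theorem 4.4, applied to a circulant matrix with $k$ entries $1/k$ in each row. Solving this inequality for $k$ gives the stated formula. ∎

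The number $\lceil2/\kappa\rceil$ grows without bound as the nulls become flatter. We now let $\alpha$ depend on the ancestors. For analytic importance densities, a number of ancestors that depends only on the dimension then suffices. Call $x\in X$ a *common null* of $q_t$ if $q_t(x\mid x')=0$ for all $x'\in X$.

**Theorem 4.11.** *Let $X\subset\mathbb R^n$ be a compact box, let $f$ and $g$ be bounded, and let Assumptions 4.1 and 4.2 hold. Suppose that each $q_t$ extends to a real analytic function on $U\times U$, where $U\supset X$ is open and connected.*

*i. If no $q_t$ has a common null, there is a randomized rule for choosing $\alpha$, with at most $n+1$ nonzero entries in each row and $O(N)$ operations per time step, such that for all $p>2$*

$$\mathrm E\,|(\pi_t^N,\phi)-(\pi_t,\phi)|^p\le C_p\|\phi\|^p_{t,p}N^{-p/2}.$$

*The rule uses a tolerance that depends on the model and the time, but not on $N$, $p$ or $\phi$.*

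*For the next two statements, assume also Assumption 4.8. Let $t\ge1$, $p>2$ and $\phi=\mathbf 1_B$ with $0<\pi_t(B)<1$, and let $N$ be large.*

*ii. If $q_t$ has a common null, the $p$th moment of the error is at least $cN^{-n}$ for every rule, including full mixing. Thus no rule achieves (4) for $p>2n$.*

*iii. On $X=[0,2\pi]^n$, for every even $a\ge2$, there is an analytic importance density without a common null for which every rule with at most $n$ nonzero entries per row has $p$th error moment at least $cN^{-n/a}$. For $a>n/2$, this excludes the Monte Carlo rate in $L^4$.*

*Proof.* We prove (i) by induction on $t$, for all $p$ at once. The case $t=0$ follows from (8). Define the continuous symmetric function

$$\Psi(z_0,\dots,z_n)=\min_{x\in X}\frac1{n+1}\sum_{l=0}^nq_t(x\mid z_l),\qquad z_l\in X.$$

*Step 1: for every $z_0$, we have $\Psi>0$ for almost every $(z_1,\dots,z_n)$.* This is an analytic form of the classical argument that $n+1$ generic equations cut out an algebraic set.

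We use the following standard fact (cf. [12]). If an analytic function on a connected analytic manifold of dimension $d$ is not identically zero, its zeros are covered by countably many connected analytic submanifolds of dimension $d-1$. Indeed, at each zero some partial derivative, possibly of order zero, vanishes and has nonzero gradient, so the implicit function theorem applies. In particular, the zero set has measure zero, and it is empty when $d=0$.

The zeros of the density $q_t(\cdot\mid z_0)$ are thus covered by countably many such manifolds of dimension $n-1$. Suppose that the points of $X$ at which $q_t(\cdot\mid z_0),\dots,q_t(\cdot\mid z_{l-1})$ all vanish are covered by countably many of dimension $n-l$. Discard those that miss $X$, and choose a point of $X$ on each of the others.

None of the chosen points is a common null. By analyticity in the second variable, for almost every $z_l$ the function $q_t(\cdot\mid z_l)$ is nonzero at all of them. It then vanishes identically on none of the manifolds, and the dimension of the cover drops by one. After $l=n$ no point remains. Tonelli's theorem completes the step.

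*Step 2: a uniform version.* Put $\eta=1/(4n+4)$. We claim that there are $\varepsilon>0$ and a weak neighborhood $O$ of $\pi_{t-1}$, among the probability measures on $X$, such that

$$\mu^{\otimes n}\{\Psi(z_0,\cdot)\le\varepsilon\}\le\eta\qquad(z_0\in X,\ \mu\in O).\tag{21}$$

Otherwise, by compactness, (21) fails along sequences $\varepsilon_j\to0$, $z_0^j\to z_0$ and $\mu_j\to\pi_{t-1}$. For any fixed $\varepsilon>0$, apply the portmanteau theorem to the measures $\delta_{z_0^j}\otimes\mu_j^{\otimes n}$ and the closed set $\{\Psi\le\varepsilon\}$. This gives $\pi_{t-1}^{\otimes n}\{\Psi(z_0,\cdot)\le\varepsilon\}\ge\eta$. Since $\pi_{t-1}$ has a density, letting $\varepsilon\to0$ contradicts Step 1.

We may take $O$ to be defined by finitely many continuous test functions. The induction hypothesis and Markov's inequality then give $\mathrm P(\pi^N_{t-1}\notin O)=O(N^{-b})$ for every $b>0$.

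*Step 3: the rule.* By uniform continuity, there is a finite grid in $X$ such that replacing $x$ by its nearest grid point changes every $q_t(x\mid x')$ by at most $\varepsilon/2$. Call a tuple *good* if the average in the definition of $\Psi$ exceeds $\varepsilon$ at all grid points. Tuples with $\Psi>\varepsilon$ are good, and good tuples have $\Psi>\varepsilon/2$. The cost of this test does not depend on $N$.

Maintain an $N\times(n+1)$ array whose columns are permutations of $1,\dots,N$, starting from the rows $(i,\dots,i)$. Let $\alpha^i_j$ be the number of occurrences of $j$ in row $i$, divided by $n+1$. This matrix is doubly stochastic. A row is good if the ancestors it indexes form a good tuple. We repair the other rows by switching, in the spirit of the hypergraph matching argument of Daykin and Häggkvist [13].

Take a row $i_0$ that is not good, and draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,N\}$. For $l=0,\dots,n$, form a new row whose entry in column $j\in\{0,\dots,n\}$ is that of the old row $i_{(l+j)\bmod(n+1)}$. If $i_0,\dots,i_n$ are distinct and all the new rows are good, replace the old rows by the new ones. This keeps every column a permutation and increases the number of good rows. Stop when all rows are good, or after $4N$ attempts.

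Each proposed row has one entry from row $i_0$ and $n$ independent uniform entries. If $\pi^N_{t-1}\in O$, then by (21) an attempt fails with conditional probability at most

$$(n+1)\eta+\frac{n(n+1)}{2N}\le\frac12$$

for large $N$. At most $N$ successes are needed. By comparison with a binomial variable and Hoeffding's inequality, all rows end up good with probability at least $1-e^{-N/2}$.

When all rows are good, $W^i\le2\sup K_t/\varepsilon$ on $X$ for every $i$. The exceptional probability decays faster than any power of $N$. Therefore (11) holds for every $\theta>0$, and Lemma 4.5 with $\theta=p$ completes the proof of (i).

*Step 4: the lower bounds.* Suppose that, on $A_{t-1}$, every $Q^i$ has a zero in $X$, and that $(Q^i)^{1/a}$ has a Lipschitz constant independent of $i$, $N$ and the ancestors. Take $b$ from Lemma 4.10 with $D=X$.

Since $\max Q^i\ge1/|X|$, for large $N$ the function $Q^i$ takes the value $b/(2N)$ at some point. It stays between $b/(4N)$ and $b/N$ within distance $cN^{-1/a}$ of that point, and so on a subset of $X$ of volume at least $cN^{-n/a}$. By (19), the conditional error moment on $A_{t-1}$ is at least $cN^{-n/a}$. Outside $A_{t-1}$ the absolute error is $\pi_t(B)>0$. The bound therefore holds unconditionally.

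In case (ii), these conditions hold with $a=1$.

For (iii), let $\sigma:\mathbb R^n\to\mathbb R^{n+1}$ be the spherical coordinate map. It is analytic and maps $X$ onto the unit sphere. Put

$$q_t(x\mid x')=\frac{\langle\sigma(x),\sigma(x')\rangle^a}{\int_X\langle\sigma(z),\sigma(x')\rangle^a\,dz}.$$

The denominator is positive and analytic. There is no common null, because $q_t(x\mid x)>0$. Any $n$ vectors in $\mathbb R^{n+1}$ are orthogonal to some unit vector, so every mixture over at most $n$ ancestors has a zero in $X$. Finally, $(Q^i)^{1/a}$ is a weighted $\ell^a$ norm of uniformly Lipschitz functions, with weights summing to one, and is therefore uniformly Lipschitz. ∎

## 5. ANALYTICAL EXAMPLE

Weights that are infinite at isolated points are the motivating case in [3]. To see the effect of mixing on them, let $X=[0,1]^n$, take any model satisfying Assumption 4.8, and use

$$q(x\mid x')\propto\Big(\sum_{l=1}^n\sin^2\pi(x_l-x'_l)\Big)^{a/2},\qquad a>0.\tag{22}$$

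This density has an isolated null of order $a$ at the ancestor, and (17) holds with $\kappa=n/a$. The ordinary weight has a finite conditional moment of order $r\ge1$ exactly when $r<1+n/a$.

For $n=1$ and $a=2$, even the moment of order $3/2$ is infinite. Let $t\ge2$ and $\phi=\mathbf 1_B$ with $0<\pi_t(B)<1$. With $k$ equal entries in each row of a deterministic $\alpha$, Theorems 4.4 and 4.9 give the following exact orders.

| Ancestors per particle | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Fourth moment of the error | $N^{-1/2}$ | $N^{-1}$ | $N^{-3/2}$ | $N^{-2}$ |

For $n=1$ and any even $a$, deterministic mixing needs $2a$ ancestors to reach $N^{-2}$, whereas two adaptively chosen ancestors suffice by Theorem 4.11. For $n=1$ and $a=1/2$, the singularity has the form $|x|^{-1/2}$ illustrated in [3]. Here $\theta=k+1$ rather than $2k$, so for $k\ge2$ it is duplication by resampling that determines the exponent.

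The upper bound also covers unbounded state spaces. Let $X=\mathbb R^n$, let $f$ be bounded, and suppose that $g(y_t\mid x)$ and the density of $\pi_0$ are at most $Ce^{-c|x|^2}$. Take $h_t\propto e^{-c|x|^2}$ and

$$q(x\mid x')\propto|x-x'|^a(1+|x-x'|)^{-a-n-1}.$$

Then $h_t(x)>s\,q(x\mid x')$ forces either $|x-x'|^a\le C/s$ or $(1+|x'|)^{n+1}\ge cs$. Hence (6) holds with $\kappa=n/a$. By Theorem 4.4, $\lceil2a/n\rceil$ ancestors give the Monte Carlo rate in $L^4$ for every polynomial test function.

## 6. CONCLUSION

The mixing matrix of the modified particle filter can replace a weight moment condition when the singularities move with the ancestor. Under Assumptions 4.1–4.3, a fixed number of ancestors gives the Monte Carlo rate in a prescribed $L^p$ at linear cost. Under the two-sided conditions of Theorem 4.9, we have found the least such number for deterministic matrices. For bounded models on a box, with analytic importance densities free of common nulls, $n+1$ adaptively chosen ancestors serve for all $p$, and this number cannot be lowered in general. All of the bounds concern a fixed time horizon.
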